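\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The sharp outlier exponent of well-conditioned one-round transform preconditioners for the Stokes stiffness matrix with an oblique viscosity jump}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stiffness block of the Taylor--Hood $\mathbb{P}_2$-$\mathbb{P}_1$ approximation of the $2d$ Stokes problem on an $n\times n$ criss-cross mesh. We consider positive definite preconditioners made of $r$ diagonal scalings, one parallel round of sine, cosine or Fourier transforms, arbitrary multipliers coupling the $r$ channels, and the adjoint transforms and scalings. Let the viscosity be piecewise Lipschitz, with a jump across an arc that is not parallel to an axis. For fixed $r$ and a sufficiently large fixed bound on the condition number, we prove that the least number of eigenvalues outside a small neighbourhood of $1$ is $n^{1+1/(2^r-1)}$, up to a polylogarithmic factor. This exceeds the classical multilevel barrier of order $n$ for every fixed $r$. We also prove that no fixed $r$ brings the limiting condition number below the ratio of the jump. Examples show that the outlier bound fails for axis-parallel interfaces and for two consecutive rounds of transforms.
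\end{abstract}

\section{Introduction}
The slow flow of a fluid containing inclusions is governed by the Stokes equations
\begin{equation}\label{eq:stokes}
-\nabla\cdot(\mu\nabla \mathbf u)+\nabla p=\mathbf f,\qquad \nabla\cdot \mathbf u=0\quad\text{in }\Omega=(0,1)^2,\qquad \mathbf u=0\quad\text{on }\partial\Omega,
\end{equation}
with a viscosity $\mu$ that jumps across interfaces. Ferri, Giraudo, Loi, Kuchta and Serra-Capizzano \cite{source} discretize \eqref{eq:stokes} by Taylor--Hood elements on the $n\times n$ criss-cross mesh, and compute the Generalized Locally Toeplitz (GLT) symbols of the blocks for Riemann integrable $\mu$. They then replace the stiffness block by a block $\tau$ approximation, meant to have the same symbol. Their iteration counts grow with $n$. They relate this growth to the known barriers for multilevel Toeplitz matrices, and leave the design of better preconditioners open. Here we determine how far preconditioners of this type can be improved.

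The stiffness block consists of two copies of a scalar matrix, which we call $A_n$ (it is $A_{x,n}$ in \cite{source}). Let $Q$ be a positive definite approximation of $A_n^{-1}$. We write $\kappa(Q)$ for the ratio of the extreme eigenvalues of $QA_n$, and $N_\eps(Q)$ for the number of its eigenvalues outside $[1-\eps,1+\eps]$. Matching the GLT symbol gives $N_\eps(Q)=o(n^2)$. One would like $N_\eps(Q)$ to be as small as possible while $\kappa(Q)$ stays bounded. We allow all matrices
\begin{equation}\label{eq:class}
Q=\sum_{i,k=1}^r D_i\,C_{ik}\,D_k^*,
\end{equation}
where the $D_i$ are diagonal, the $C_{ik}$ belong to one two-level block $\tau$, cosine, Hartley or circulant algebra, and $[C_{ik}]_{i,k}$ is positive semidefinite. Such a matrix is applied with one round of $r$ forward and $r$ backward block transforms. We call $r$ its \emph{width}. All the factors may depend on $\mu$ and $n$ in any way.

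\begin{example}[A circular inclusion]\label{ex:disc}
Let $\mu=J>1$ in a closed disc contained in $\Omega$ and $\mu=1$ elsewhere. Let $L_n$ be the stiffness matrix for unit viscosity. The Poisson solver $L_n^{-1}$ has $\kappa\le J$, but it splits the spectrum between $1$ and $J$. The scaled solver $DL_n^{-1}D$, with $D=\operatorname{diag}(\mu^{-1/2})$, has only $O(n)$ outliers, but its condition number is unbounded.

Our results show that no fixed width combines a bounded condition number with $O(n)$ outliers. For small $\eps$ and a sufficiently large fixed bound on $\kappa$, the least value of $N_\eps$ is as follows, up to powers of $\log n$.
\begin{center}
\begin{tabular}{c|ccccc}
width & $1$ & $2$ & $3$ & $4$ & $r$\\ \hline
outliers \rule{0pt}{2.6ex} & $n^2$ & $n^{4/3}$ & $n^{8/7}$ & $n^{16/15}$ & $n^{1+1/(2^r-1)}$
\end{tabular}
\end{center}
Moreover, for every fixed width the least condition number tends to $J$ as $n\to\infty$. In this respect the plain Poisson solver cannot be improved.
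\end{example}

\subsection*{Matrix algebra barriers}
Serra-Capizzano and Tyrtyshnikov \cite{ST99,ST03} showed that matrix algebra preconditioners for multilevel Toeplitz matrices cannot in general produce a proper cluster. With two levels of size $n$, the number of outliers forced by their examples is of order $n$. Noutsos, Serra-Capizzano and Vassalos \cite{NSV} found symbols for which spectral equivalence is impossible as well, and a recent negative result for another family of algebras is \cite{FFLS}. These works concern the approximation of Toeplitz matrices. They do not measure the cost of a variable viscosity, and $L_n$ itself can be inverted exactly by fast transforms (Remark~\ref{rem:poisson}).

Combining a fast solver with a diagonal scaling goes back to Concus and Golub \cite{CG}. Serra \cite{Serra99} proved clustering results for this combination when the coefficient is smooth. In elasticity, Ladeck\'y et al.\ \cite{Ladecky} observe that the scaling helps for smooth data of high contrast, but slows the iteration down for a sharp circular inclusion. The spectrum under the unscaled solver is described in \cite{GMNS}. Ng and Pan \cite{NP} proposed combinations of several scaled circulants, and related operators are studied as product-convolution expansions \cite{EW}. We know of no earlier lower bound on the number of outliers for the class \eqref{eq:class}.

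Put
\[
\alpha_r=1+\frac1{2^r-1}.
\]
Suppose that $\mu$ jumps by a factor $J$ across an oblique arc, and that $\eps<(J-1)/(J+1)$. Theorem~\ref{thm:lower} shows that, for large $n$, every positive definite $Q$ of any width $r$ satisfies
\[
\bigl(N_\eps(Q)+1\bigr)\,\bigl(\kappa(Q)\log n\bigr)^{C_0r^3}\ \ge\ n^{\alpha_r},
\]
where $C_0$ is an absolute constant. For piecewise Lipschitz $\mu$, Theorem~\ref{thm:upper} gives an explicit $Q$ of width $r$ with $\kappa(Q)=O(1)$ and $N_\eps(Q)=O(r^2\eps^{-2}n^{\alpha_r})$. The test viscosities in \cite{source} jump only along lines parallel to the axes, so only the second theorem applies to them.

Section~\ref{sec:notation} fixes the notation and describes the method, and Section~\ref{sec:tools} collects the tools. The lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:upper} contains the matching approximation and the examples that delimit the hypotheses. Open problems are listed in Section~\ref{sec:end}.

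\section{Methodology and notation}\label{sec:notation}
Throughout, $0<\mu_{\min}\le\mu\le\mu_{\max}<\infty$. We dilate $\Omega$ to $(0,n)^2$, which does not change the stiffness matrix, and we transport $\mu$ accordingly. The mesh then consists of unit squares, each cut by both diagonals. Let $V_n$ be the space of continuous piecewise quadratic functions that vanish on the boundary. We identify them with their vectors of nodal values, and take products with other functions node by node. We have $\dim V_n=8n^2-4n+1$ and
\[
\langle A_nv,v\rangle=\sum_T\mu_T\int_T|\nabla v|^2,\qquad
\|v\|_L^2:=\langle L_nv,v\rangle=\int|\nabla v|^2,
\]
where $\mu_T$ is the viscosity at the barycentre of the triangle $T$. The Euclidean norm is $\|\cdot\|$, and $\|f\|_{-1}^2=\langle L_n^{-1}f,f\rangle$. The set $G=\{1,\dots,n-1\}^2$ of grid vertices is a subset of the nodes, and a vector on $G$ is extended by zero. For $x\in\Z^2$ and $z\in\Z$ we abbreviate $x+(z,0)$ to $x+z$. The product $w\cdot c=w^Tc$ on $\C^r$ is bilinear.

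\begin{definition}[Width]\label{def:width}
A Hermitian positive definite matrix $Q$ on $V_n$ belongs to $\F_r$ if
\begin{equation}\label{eq:width}
Q_{xy}=\sum_{j\in\{0,\dots,m-1\}^2}s_j(x)\,\overline{s_j(y)}\;d(x)^TF_j\,\overline{d(y)}\qquad(x,y\in G)
\end{equation}
for some integer $m\le 8n$, some map $d:G\to\C^r$, some positive semidefinite $r\times r$ matrices $F_j$, and functions $s_j(x)=\sigma_{j_1}(x_1)\sigma_{j_2}(x_2)$ with
\[
\sigma_k(t)=a_ke^{2\pi\ii kt/m}+b_ke^{-2\pi\ii kt/m},\qquad |a_k|+|b_k|=1 .
\]
\end{definition}

Nothing is required of the other entries of $Q$. Up to normalization, the basis vectors of the discrete sine, cosine, Hartley and Fourier transforms have the form $\sigma_k$. Hence $\F_r$ contains the positive definite matrices \eqref{eq:class}, with the $8\times8$ block structure and the padding of \cite{source}: $F_j$ is the principal submatrix of the $j$th multiplier that corresponds to the vertex unknowns. In particular, the inverse of a positive definite block $\tau$ matrix lies in $\F_1$, with or without a symmetric diagonal scaling.

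\begin{remark}\label{rem:poisson}
For $s\ge0$ the matrix $(L_n+sI)^{-1}$ lies in $\F_1$, with $d=1$ and $\sigma_k(t)=\sin(\pi kt/n)$. To see this, extend vectors by odd reflection to the torus of side $2n$. On such vectors $L_n+sI$ acts as its periodic counterpart, which is block circulant and commutes with the reflections in the axes. For $s>0$, the vertex block of the periodic inverse is therefore a convolution whose kernel is even in each variable, and the products of sines are its eigenvectors. The case $s=0$ follows by continuity. The same extension allows one to apply $(L_n+sI)^{-1}$ in $O(n^2\log n)$ operations.
\end{remark}

\begin{definition}[Viscosities]\label{def:mu}
The viscosity has an \emph{oblique jump of ratio $J>1$} if there is a point $x^*\in\Omega$ with the following property. A $C^1$ arc through $x^*$, whose tangent at $x^*$ is parallel to neither axis, divides a neighbourhood of $x^*$ into two parts, and $\mu$ has limits $\mu_-$ and $\mu_+=J\mu_-$ at $x^*$ from these parts.

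The viscosity is \emph{piecewise Lipschitz} if there is a nonempty finite union $\Gamma\subset\overline\Omega$ of compact rectifiable arcs such that $\mu$ is Lipschitz, with a common constant, on all segments that miss $\Gamma$.
\end{definition}

The lower bound is a dimension count in $\C^r$, carried out in three steps.
\begin{enumerate}
\item If there are few outliers, then $Q$ gives different energies to small dipoles on the two sides of the interface. This forces $d$ to jump, in a seminorm attached to one small square of frequencies.
\item If $Q$ is well conditioned, then $d$ is nearly periodic over short distances in that seminorm. A jump at a much finer scale must therefore point in a new direction of $\C^r$.
\item Well below $n^{\alpha_r}$ outliers there is room for $r$ such scales and for one coarser scale. This gives $r+1$ independent vectors.
\end{enumerate}
Since $d$ and $F_j$ are arbitrary, $d$ may oscillate and the relevant frequencies need not be low. We deal with this by the large sieve and by Dirichlet's approximation theorem.

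\section{Spectral analysis tools}\label{sec:tools}
In this section $c$ and $C$ denote positive absolute constants.

\subsection{Finite element estimates}
We use the following standard facts; see \cite{BS}.
\begin{description}
\item[FE 1] On each triangle, $\int_T|\nabla v|^2$ is comparable to the sum of $|v(x)-v(y)|^2$ over pairs of its nodes. Hence, if $\phi$ is bounded by $C$ and oscillates by at most $C/h$ on each triangle, then $\|\phi v\|_L\le C(\|v\|_L+h^{-1}\|v\|)$. The same holds triangle by triangle.
\item[FE 2] Let $B$ be a rectangle or a square annulus made of mesh squares, with diameter $s$ and bounded proportions. If $v$ has mean zero on $B$, then $\sum_{x\in B}|v(x)|^2\le Cs^2\int_B|\nabla v|^2$, the sum being over nodes. Also, $\|v\|\le Cn\|v\|_L$ on $V_n$.
\item[FE 3] For $v\in V_n$ and $n\ge2$ we have $\max|v|^2\le C\log n\,\|v\|_L^2$.
\end{description}
The \emph{dipole} of size $\ell\in\mathbb N$ is the function $\psi$ on $\Z^2$ equal to $-\ell^{-2}$ on $[0,\ell)^2$, to $\ell^{-2}$ on $[\ell,2\ell)\times[0,\ell)$, and to $0$ elsewhere. Thus $\sum\psi=0$ and $\sum|\psi|=2$. We write $\psi_x=\psi(\cdot-x)$, and use only translates supported in $G$.

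\begin{lemma}\label{lem:dipole}
\begin{enumerate}[label=(\alph*)]
\item If the points $x_i$ are distinct and congruent modulo $2\ell$, then $\|\sum_i a_i\psi_{x_i}\|_{-1}^2\le C\sum_i|a_i|^2$.
\item For every integer $K\ge8$ there is $\beta=\beta(\ell,K)\in[c,C]$ with the following property. If $B=x+[-K\ell,K\ell]^2\subset[0,n]^2$ and $\mu'\le\mu_T\le\mu''$ on $B$, then
\[
\frac{\beta}{\mu''}\le\langle A_n^{-1}\psi_x,\psi_x\rangle\le\Bigl(1+\frac C{\log K}\Bigr)\frac\beta{\mu'} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \textbf{FE 2}, $|\langle\psi_x,v\rangle|^2\le C\int_{x+[0,2\ell]^2}|\nabla v|^2$. The squares in (a) do not overlap, so (a) follows by duality.

Let $\beta$ be the supremum of $|\langle\psi_x,v\rangle|^2/\|v\|_L^2$ over $v$ supported in $B$. It does not depend on $x$, it is at most $C$ by (a), and it satisfies the left inequality in (b). A cutoff of $v(y)=(y_1-x_1)/\ell$ at scale $\ell$ shows that $\beta\ge c$.

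Now let $v\in V_n$. One of the annuli $2^i\ell\le|y-x|_\infty\le2^{i+1}\ell$, $1\le i\le\log_2K-1$, carries at most a fraction $C/\log K$ of $\int_B|\nabla v|^2$. Subtract from $v$ its mean on this annulus, and multiply by a cutoff that falls from $1$ to $0$ across it. The result $v'$ is supported in $B$ and has the same pairing with $\psi_x$. By \textbf{FE 1} and \textbf{FE 2},
\[
\|v'\|_L^2\le\Bigl(1+\frac C{\log K}\Bigr)\int_B|\nabla v|^2\le\Bigl(1+\frac C{\log K}\Bigr)\frac{\langle A_nv,v\rangle}{\mu'} .
\]
This gives the right inequality.
\end{proof}

\subsection{Rank and trigonometric inequalities}
In the next lemma, the weights in (b) are the usual leverage scores, and (c) is the large sieve inequality, with the proof of Gallagher \cite{Gallagher}.

\begin{lemma}\label{lem:tools}
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\|\sum_ia_iY_i\|^2\le B\sum_i|a_i|^2$ for all scalars $a_i$. If $\Pi$ is an orthogonal projection of rank $k$, then $\sum_i\|\Pi Y_i\|^2\le Bk$.
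\item Given finitely many $c_\nu\in\C^r$, there are weights $\omega_\nu\ge0$ with $\sum_\nu\omega_\nu\le r$ such that $|w\cdot c_\nu|^2\le\omega_\nu\sum_{\nu'}|w\cdot c_{\nu'}|^2$ for all $w\in\C^r$ and all $\nu$.
\item Let $f$ be a function on $\Z^2\cap[-2\ell,2\ell]^2$ with values in a Hilbert space, and let $\hat f(\theta)=\sum_yf(y)e^{\ii\theta\cdot y}$. Tile $[0,2\pi)^2$ by squares $B$ of side $2\pi/\ell$. Then $\sum_B\sup_B\|\hat f\|^2\le C\ell^2\sum_y\|f(y)\|^2$.
\item If $M\ge2$ and $w_k=ae^{\ii k\theta}+be^{-\ii k\theta}$ with $\theta$ real, then
\[
\Bigl|\sum_{k=1}^M\frac{|w_k|^2-|w_{-k}|^2}{k}\Bigr|\le\frac CM\sum_{k=1}^M\bigl(|w_k|^2+|w_{-k}|^2\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix with columns $\Pi Y_i$ has rank at most $k$ and norm at most $\sqrt B$.

(b) Take the diagonal entries of the orthogonal projection onto the range of $w\mapsto(w\cdot c_\nu)_\nu$.

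(c) The one-dimensional Sobolev inequality, used in each variable, gives
\[
\sup_B\|\hat f\|^2\le C\ell^2\sum_{k\in\{0,1\}^2}\ell^{-2(k_1+k_2)}\int_B\|\partial^k\hat f\|^2 .
\]
Sum over $B$ and apply Parseval's identity.

(d) We have $|w_k|^2-|w_{-k}|^2=\gamma\sin k\phi$ with $\gamma$ real and $\phi=2\theta$. Hence $|w_k|^2+|w_{-k}|^2\ge|\gamma\sin k\phi|$. Let $s=\operatorname{dist}(\phi,\pi\Z)$. The sums $\sum_{k\le M}k^{-1}\sin k\phi$ are uniformly bounded, and $|\sin k\phi|\le ks$. So their modulus is at most $C\min(1,Ms)$.

It remains to show that $\sum_{k\le M}|\sin k\phi|\ge cM\min(1,Ms)$. If $Ms\le\pi/2$, use $|\sin k\phi|\ge2ks/\pi$. Otherwise $M\sin s\ge\sqrt2$, and $\sum_{k\le M}\sin^2k\phi\ge M/2-1/(2\sin s)\ge cM$.
\end{proof}

\section{Spectral analysis of the preconditioners of width \texorpdfstring{$r$}{r}}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $\mu$ have an oblique jump of ratio $J$, let $1\le J'<J$, and let $n\ge n_0(\mu,J')$. Let $r\ge1$ and $Q\in\F_r$. If, for some $\lambda>0$, at most $N$ eigenvalues of $QA_n$ lie outside $[\lambda,J'\lambda]$, then
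\begin{equation}\label{eq:main}
(N+1)\,\bigl(\kappa(Q)\log n\bigr)^{C_0r^3}\ \ge\ n^{\alpha_r}.
\end{equation}
\end{theorem}

The proof occupies the rest of this section. We take $C_0=11000$; the numerical exponents are not optimized. From now on $c$ and $C$ may depend on $\mu$ and $J'$, but not on $n$, $r$ or $Q$. Put $\kappa=\kappa(Q)$ and
\[
R=\kappa\log n .
\]
We choose $n_0$ so large that $\log n$, and hence $R$, exceeds each such constant that occurs.

\subsection{Normalization and choice of the scales}
Suppose that \eqref{eq:main} fails. Since $\alpha_r\le2$, we have $r\le\log n\le R$ and $N<n^2<\dim V_n$. Rescale $Q$ so that $\lambda=1$. Some eigenvalue of $QA_n$ then lies in $[1,J']$, and therefore
\begin{equation}\label{eq:equiv}
\kappa^{-1}A_n^{-1}\preceq Q\preceq J\kappa A_n^{-1}.
\end{equation}

Write each $F_j$ in \eqref{eq:width} as a sum of matrices $c_\nu c_\nu^*$. Each index $\nu$ comes with its own $j=(j_1,j_2)$, its function $s_\nu=s_j$, and its frequency $\theta_\nu=2\pi j/m$. Define vectors indexed by $\nu$ through
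\[
g(x)=\bigl(s_\nu(x)\,d(x)\cdot c_\nu\bigr)_\nu,\qquad g[f]=\sum_{x\in G}f(x)g(x).
\]
Then $\|g[f]\|^2=\langle Q\bar f,\bar f\rangle$. By \eqref{eq:equiv} and \textbf{FE 3},
\begin{equation}\label{eq:g}
\|g[f]\|^2\le R\,\|f\|_{-1}^2,\qquad\|g(x)\|\le R .
\end{equation}

\subparagraph{Scales.} Let $\zeta=R^{-250r}$, and let $P$ be the least power of two with $P\ge R^{1300r^2}$. We claim that there are powers of two $\ell_a,t_a$, $0\le a\le r$, such that
\begin{equation}\label{eq:scales}
P\ell_a\le t_a\le n/P\quad(0\le a\le r),\qquad
\ell_{a-1}=Pt_a,\quad nt_a\ge P\ell_a^2N\quad(1\le a\le r).
\end{equation}
Set $\ell_r=1$. For $a=r,\dots,1$, let $t_a$ be the least power of two with $t_a\ge P\max(\ell_a,\ell_a^2N/n)$, and let $\ell_{a-1}=Pt_a$. Finally let $t_0=P\ell_0$. Only the inequality $t_0\le n/P$ needs proof.

Put $H=2P^2$. The failure of \eqref{eq:main} gives $(N+1)H^{2r+2}<n^{\alpha_r}$. Define $\Theta$ by $H^{r+1}\Theta^{2^r-1}=n$. Then $\Theta>1$ and $\Theta\ge n^{\alpha_r-1}H^{-r-1}$, so that $N/n\le\Theta H^{-r}$. Since $\ell_{a-1}\le H\max(\ell_a,\ell_a^2N/n)$, induction gives
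\[
\ell_{r-i}\le H^i\Theta^{2^i-1}\qquad(0\le i\le r).
\]
Thus $\ell_0\le n/H$, and the claim follows.

In the lemmas below, $(\ell,t)$ is one of the pairs $(\ell_a,t_a)$, and $\psi$ is the dipole of size $\ell$.

\subparagraph{Strips.} Fix $\eps_0>0$ with $J'(1+\eps_0)<J(1-\eps_0)$. Choose a small neighbourhood $U$ of $x^*$ in which the slope of the arc is bounded away from $0$ and $\infty$, and in which $|\mu/\mu_\pm-1|\le\eps_0$ on the respective sides. We take $\mu_-$ to be on the left; in the other case one exchanges the signs of the shifts in Lemma~\ref{lem:jump}. Fix a short compact subarc $\Gamma_0\subset U$ around $x^*$.

Tile the plane by the squares $ti+[0,t)^2$, $i\in\Z^2$. Let $S_t$ be the set of integer points in the tiles that meet $n\Gamma_0$. A \emph{strip} is a translate of $S_t$ by an integer vector of length at most $n/R$. All points used below lie within distance $Cn/R$ of $n\Gamma_0$, and hence in $nU$.

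We have $|S_t|\ge cnt$. Because the arc is oblique, each row and each column contains at most $Ct$ points of $S_t$. So a uniformly distributed point $x$ of a strip satisfies
\begin{equation}\label{eq:spread}
\Pr(x_1=i)\le C/n,\qquad\Pr(x_2=i)\le C/n\qquad(i\in\Z).
\end{equation}
Unless another strip is named, $\E$ and $\Pr$ refer to a uniformly distributed $x\in S_t$.

\subsection{The two sides of the interface}
If $d$ had period $z$, each coordinate of $g[\psi_{x+kz}]$ would be a sum of two exponentials in $k$. The first lemma says that this is far from true.

\begin{lemma}\label{lem:jump}
There are an integer $M\ge2$ and a number $\delta>0$, depending only on $\mu$ and $J'$, with the following property. Let $a\ge1$, and let $z$ be an integer with $Rt\le z\le n/(2MR)$. Suppose that each coordinate of the vectors $W_k(x)$ has the form $be^{\ii k\theta}+b'e^{-\ii k\theta}$, with $\theta$ real and $b,b',\theta$ independent of $k$. Then
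\[
\E\,\|g[\psi_{x+kz}]-W_k(x)\|^2\ge\delta^2\qquad\text{for some }k\text{ with }1\le|k|\le M .
\]
\end{lemma}

\begin{proof}
Let $Y_x=A_n^{-1/2}\psi_x$. Let $\Pi$ be the spectral projection of $A_n^{1/2}QA_n^{1/2}$ for the eigenvalues outside $[1,J']$. Then
\[
\|Y_x\|^2-\|\Pi Y_x\|^2\le\|g[\psi_x]\|^2\le J'\|Y_x\|^2+J\kappa\|\Pi Y_x\|^2 .
\]
Apply Lemmas~\ref{lem:dipole}(a) and \ref{lem:tools}(a) to each of the $4\ell^2$ residue classes modulo $2\ell$. On any strip this gives $\sum_x\|\Pi Y_x\|^2\le C\ell^2N$. By \eqref{eq:scales}, the average of $\kappa\|\Pi Y_x\|^2$ over the strip is at most $C\kappa/P\le C/R$.

Let $K=\lceil R\rceil$, so that $K\ell\le t$. Let $x\in S_t$ and $1\le|k|\le M$. Since $|kz|\ge Rt$, the square $x+kz+[-K\ell,K\ell]^2$ lies to the left of the arc if $k<0$, and to its right if $k>0$. Put $E_k=\E\|g[\psi_{x+kz}]\|^2$. For $k>0$, Lemma~\ref{lem:dipole}(b) gives $E_{\pm k}\le C$ and
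\[
E_{-k}\ge\frac{\beta}{(1+\eps_0)\mu_-}-\frac CR,\qquad
E_k\le\frac{J'\beta}{(1-\eps_0)J\mu_-}+\frac C{\log R}.
\]
Hence $E_{-k}-E_k\ge c$. These constants do not depend on $M$.

Suppose that the conclusion fails for some $\delta\le1$. Then $E_k'=\E\|W_k\|^2$ satisfies $|E_k'-E_k|\le C\delta$ for $1\le|k|\le M$. Sum Lemma~\ref{lem:tools}(d) over the coordinates and average over $x$. We obtain
\[
(c-2C\delta)\sum_{k=1}^M\frac1k\le\sum_{k=1}^M\frac{E'_{-k}-E'_k}{k}\le C .
\]
This is false for a small fixed $\delta$ and a large fixed $M$.
\end{proof}

From now on $M$ and $\delta$ are fixed.

\subsection{Resonant frequencies and truncation}
To pass from $g$ to $d$ we must divide by the functions $s_\nu$, which have zeros. Call $k\in\{0,\dots,m-1\}$ \emph{resonant} if the reduced denominator of $k/m$ is at most $R^{70}$. There are at most $R^{140}$ resonant values. Let $I_*$ be the set of indices $\nu$ for which neither $j_1$ nor $j_2$ is resonant. For $I\subset I_*$ and $w\in\C^r$ put
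\[
|w|_I^2=\sum_{\nu\in I}|w\cdot c_\nu|^2,\qquad X_I(x)w=\bigl(s_\nu(x)\,w\cdot c_\nu\bigr)_{\nu\in I},
\]
the remaining coordinates being zero. We omit the subscript when $I=I_*$. Since $|s_\nu|\le1$, we have $\|X_I(x)w\|\le|w|_I\le|w|$. Note that $X_I(x)d(x)$ is the restriction of $g(x)$ to the coordinates in $I$.

\begin{lemma}\label{lem:divide}
Let $I\subset I_*$ and $R^{-70}\le\eta\le1$. On any strip, with probability at least $1-R^2\eta$,
\[
|w|_I\le2\eta^{-2}\|X_I(x)w\|\qquad\text{for all }w\in\C^r .
\]
\end{lemma}

\begin{proof}
For a suitable phase $\phi_k$ we have $|\sigma_k(i)|\ge|\cos(2\pi ki/m+\phi_k)|$ for all integers $i$. Let $k$ be nonresonant, with reduced denominator $q$, so that $R^{70}<q\le8n$. As $i$ runs over $q$ consecutive integers, the angle $2\pi ki/m$ runs over $q$ equally spaced points of the circle. Hence $|\sigma_k(i)|\le\eta$ for at most $q\eta+2\le3q\eta$ of them. It follows that $|\sigma_k(i)|\le\eta$ for at most $27n\eta$ values $i\in\{1,\dots,n\}$. By \eqref{eq:spread}, $\Pr(|s_\nu(x)|\le\eta^2)\le C\eta$ for each $\nu\in I$.

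Let $\omega_\nu$ be the weights of Lemma~\ref{lem:tools}(b) for the family $(c_\nu)_{\nu\in I}$. By Markov's inequality, the indices with $|s_\nu(x)|\le\eta^2$ have total weight at most $1/2$, except with probability $Cr\eta\le R^2\eta$. When this holds, they account for at most half of $|w|_I^2$. Thus $\|X_I(x)w\|^2\ge\frac12\eta^4|w|_I^2$.
\end{proof}

Let $z$ be an integer with $0\le z\le n/(2MR)$. Put $\chi(x)=1$ if $|d(x+kz)|\le R^{14}$ for all $|k|\le M$, and $\chi(x)=0$ otherwise. For $|k|\le M$ and for $\C^r$-valued functions $w$, define
\begin{equation}\label{eq:T}
d^{(k)}(x)=\chi(x)\,d(x+kz),\qquad (T_kw)(x)=\sum_y\psi(y)\,X(x+y+kz)\,w(x+y).
\end{equation}

\begin{lemma}\label{lem:trunc}
For $|k|\le M$ we have $\E\,\|g[\psi_{x+kz}]-(T_kd^{(k)})(x)\|^2\le CR^{-2}$.
\end{lemma}

\begin{proof}
Consider first the coordinates in $I_*$. Apply Lemma~\ref{lem:divide} with $I=I_*$ and $\eta=R^{-6}$. By \eqref{eq:g}, on any strip $|d(x)|\le2R^{13}$ except with probability $R^{-4}$. So $\Pr(\chi(x+y)=0)\le(2M+1)R^{-4}$ for each $y$ in the support of $\psi$. The part of the difference in these coordinates has norm at most $R\sum_y|\psi(y)|(1-\chi(x+y))$. Its mean square is therefore at most $CR^{-2}$.

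Next let $g'$ be the restriction of $g$ to the coordinates with $j_1$ resonant. Along a row of $G$, the vector $g'(x)$ is a fixed linear function of the numbers $\sigma_{j_1}(x_1)d_i(x)$, where $j_1$ is resonant and $d_1,\dots,d_r$ are the components of $d$. So on each row $g'$ takes its values in a subspace of dimension at most $R^{141}$.

Split the strip $S_t+kz$ into horizontal progressions $x^1,\dots,x^h$ of step $2\ell$ and length $h=t/(2\ell)$. Fix one of them and put $Y_i=g'[\psi_{x^i}]$. By \eqref{eq:g} and Lemma~\ref{lem:dipole}(a), these vectors satisfy the hypothesis of Lemma~\ref{lem:tools}(a) with $B=CR$. For fixed $y$ the points $x^i+y$ lie in one row. Let $\Pi_y$ be the projection onto the subspace of that row. Then
\[
\sum_i\|Y_i\|^2=\sum_y\psi(y)\sum_i\langle g'(x^i+y),\Pi_yY_i\rangle\le2R\sqrt h\,\sqrt{CR^{142}} .
\]
Since $h\ge P/2$, the average of $\|Y_i\|^2$ is at most $CR^{72}P^{-1/2}\le R^{-2}$. The remaining coordinates have $j_2$ resonant, and the same argument applies with columns in place of rows.
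\end{proof}

\subsection{Frequency cells}
Tile $[0,2\pi)^2$ by squares of side $2\pi/\ell$. An \emph{$\ell$-cell} is the set of all $\nu\in I_*$ whose frequency lies in one given square. Its \emph{corner} $\xi=(\xi_1,\xi_2)$ is the lower left corner of that square.

\begin{lemma}\label{lem:cell}
Suppose that $|w(x)|\le2R^{14}$ everywhere and that $\E\|(T_kw)(x)\|^2\ge R^{-2}$. Then there are an $\ell$-cell $I$ and a strip on which
\[
\Pr\bigl(|w(x)|_I\ge R^{-18}\bigr)\ge R^{-64}.
\]
\end{lemma}

\begin{proof}
Let $\omega_\nu$ be the weights of Lemma~\ref{lem:tools}(b) for the family $(c_\nu)_{\nu\in I_*}$. Call a cell light if its total weight is at most $R^{-31}$.

Fix $x$ and put $f(y)=\psi(y)w(x+y)$. The coordinate $\nu$ of $(T_kw)(x)$ is a combination of the four numbers $\hat f(\pm\theta_{\nu,1},\pm\theta_{\nu,2})\cdot c_\nu$, with coefficients whose moduli sum to $1$. Its squared modulus is thus at most
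\[
\omega_\nu\sum_{\pm,\pm}|\hat f(\pm\theta_{\nu,1},\pm\theta_{\nu,2})|^2 .
\]
We have $\ell^2\sum_y|f(y)|^2\le8R^{28}$. By Lemma~\ref{lem:tools}(c), applied with the Hilbert seminorm $|\cdot|$, the light cells together contribute at most $CR^{-3}$ to $\|(T_kw)(x)\|^2$.

There are at most $rR^{31}\le R^{32}$ other cells. By the Cauchy--Schwarz inequality, a cell $I$ contributes at most $2\sum_y|\psi(y)|\,|w(x+y)|_I^2$. Hence $\E|w(x+y)|_I^2\ge R^{-35}$ for some cell $I$ and some $y$ in the support of $\psi$. Since $|w|_I^2\le4R^{28}$, the probability in the statement is at least $(R^{-35}-R^{-36})/(4R^{28})\ge R^{-64}$ on the strip $S_t+y$.
\end{proof}

The last lemma shows that a cell belonging to a much coarser scale sees almost no jump.

\begin{lemma}\label{lem:period}
Let $I$ be an $\ell'$-cell with corner $\xi$, where $\ell'\le n$. Let $|k|\le M$, and suppose that $z'=kz$ satisfies
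\[
t\le|z'|,\qquad z'^2\le\zeta^3\ell't,\qquad|e^{\ii\xi_1z'}-1|\le\zeta .
\]
Put $w=d^{(k)}-d^{(0)}$. Then on any strip $\Pr\bigl(|w(x)|_I>R^{189}\zeta\bigr)\le2R^{-67}$.
\end{lemma}

\begin{proof}
The hypotheses give $t\le|z'|\le\zeta^3\ell'$. Let $g_I(x)=X_I(x)d(x)$ and $Y_x=g_I(x+z')-g_I(x)$. By \textbf{FE 1} and telescoping, $\sum_x|v(x+z')-v(x)|^2\le Cz'^2\|v\|_L^2$ for $v\in V_n$. Duality and \eqref{eq:g} then give
\begin{equation}\label{eq:gram}
\Bigl\|\sum_xa_xY_x\Bigr\|^2\le CRz'^2\sum_x|a_x|^2 .
\end{equation}

Cover the strip by at most $Cn/(\zeta\ell')$ disjoint squares of side $\zeta\ell'$. Fix one of them, $B$, and a point $x^0\in B$. For $\nu\in I$ and $x\in B\cup(B+z')$ we have
\[
s_\nu(x)=\sum_{\pm,\pm}\gamma_\nu^{\pm\pm}\,e^{\pm\ii\xi_1(x_1-x^0_1)\pm\ii\xi_2(x_2-x^0_2)}+O(\zeta),
\]
with coefficients $\gamma_\nu^{\pm\pm}$ independent of $x$. So $g_I(x)$ lies within distance $C\zeta|d(x)|$ of the span of the vectors $(\gamma_\nu^{\pm\pm}\,b\cdot c_\nu)_{\nu\in I}$, $b\in\C^r$. This span has dimension at most $4r$. If $x\in B$ and $\chi(x)=1$, then $Y_x$ is within distance $C\zeta R^{14}$ of it.

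We bound the components of the $Y_x$ in this span by \eqref{eq:gram} and Lemma~\ref{lem:tools}(a), and then sum over the squares. This gives
\[
\E\,\chi(x)\|Y_x\|^2\le\frac{C}{nt}\cdot\frac n{\zeta\ell'}\cdot rRz'^2+C\zeta^2R^{28}\le C\zeta^2R^{28}.
\]

For $\nu\in I$ we also have $|s_\nu(x+z')-s_\nu(x)|\le\zeta+2\pi|z'|/\ell'\le C\zeta$. From the identity
\[
X_I(x)w(x)=\chi(x)\Bigl(Y_x-\bigl(X_I(x+z')-X_I(x)\bigr)d(x+z')\Bigr)
\]
we conclude that $\E\|X_I(x)w(x)\|^2\le R^{29}\zeta^2$. Therefore $\|X_I(x)w(x)\|\le R^{48}\zeta$ except with probability $R^{-67}$. Lemma~\ref{lem:divide} with $\eta=R^{-70}$ completes the proof.
\end{proof}

\subsection{The dimension count}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $a=0,\dots,r$ we construct an $\ell_a$-cell $I_a$ and a vector $w_a\in\C^r$ such that
\begin{equation}\label{eq:triangular}
|w_a|\le2R^{14},\qquad|w_a|_{I_a}\ge R^{-18},\qquad|w_a|_{I_b}\le R^{189}\zeta\quad(b<a).
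\end{equation}

\emph{The coarsest scale.} Let $a=0$, and take $z=0$ in \eqref{eq:T}. By \eqref{eq:equiv} and Lemma~\ref{lem:dipole}(b), $\|g[\psi_x]\|^2\ge c/\kappa\ge1/R$. Lemma~\ref{lem:trunc} then gives $\E\|T_0d^{(0)}\|^2\ge R^{-2}$. Lemma~\ref{lem:cell} provides a cell $I_0$ and a point $x$ for which $w_0=d^{(0)}(x)$ satisfies \eqref{eq:triangular}.

\emph{The finer scales.} Let $1\le a\le r$ and $t=t_a$. Let $\xi^0,\dots,\xi^{a-1}$ be the corners of the cells already chosen, and put $K=\lceil2\pi M/\zeta\rceil\le R^{251r}$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le h\le K^a$ such that each of the $a$ numbers $h\lceil R\rceil t\,\xi^b_1/(2\pi)$ lies within $1/K$ of an integer. For $z=h\lceil R\rceil t$ we obtain
\[
Rt\le z,\qquad Mz\le R^{253r^2}t\le\frac n{2R},\qquad|e^{\ii\xi_1^bkz}-1|\le\zeta\quad(b<a,\ |k|\le M).
\]
Moreover, by \eqref{eq:scales}, $(Mz)^2\le\zeta^3Pt^2\le\zeta^3\ell_bt$ for all $b<a$.

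The vectors $W_k=T_kd^{(0)}$ have the form required in Lemma~\ref{lem:jump}, with $\theta=\theta_{\nu,1}z$ in the coordinate $\nu$. Let $k$ be given by that lemma, and put $w=d^{(k)}-d^{(0)}$. By Lemma~\ref{lem:trunc},
\[
\E\|T_kw\|^2\ge(\delta-C/R)^2\ge R^{-2}.
\]
Lemma~\ref{lem:cell} gives an $\ell_a$-cell $I_a$ and a strip on which $|w(x)|_{I_a}\ge R^{-18}$ with probability at least $R^{-64}$. On the same strip, by Lemma~\ref{lem:period}, the probability that $|w(x)|_{I_b}>R^{189}\zeta$ for some $b<a$ is at most $2rR^{-67}<R^{-64}$. So there is a point $x$ for which $w_a=w(x)$ satisfies \eqref{eq:triangular}.

\emph{Conclusion.} The $r+1$ vectors $w_a\in\C^r$ satisfy a nontrivial relation $\sum_a\gamma_aw_a=0$. Choose $b$ to maximize $|\gamma_b|R^{-34b}$, and normalize so that $\gamma_b=1$. Then $|\gamma_a|\le R^{34(a-b)}$ for all $a$. By \eqref{eq:triangular},
\[
R^{-18}\le|w_b|_{I_b}\le2R^{14}\sum_{a<b}R^{34(a-b)}+R^{189}\zeta\sum_{a>b}R^{34(a-b)}\le4R^{-20}+2R^{189-216r}.
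\]
The right side is at most $6R^{-20}$, which is a contradiction.
\end{proof}

\section{An approximation attaining the exponent}\label{sec:upper}

\subsection{The construction}
The preconditioner below is additive over scales, in the spirit of \cite{BPX}. Its scales grow doubly exponentially, and all but the coarsest act in a single layer along the interface.

\begin{theorem}\label{thm:upper}
Let $\mu$ be piecewise Lipschitz. There is $C_\mu$ such that, for all $n\ge2$ and $r\ge1$, some matrix
\begin{equation}\label{eq:Q}
Q=\sum_{a=1}^rD_a\,(L_n+h_a^{-2}I)^{-1}D_a\ \in\F_r,
\end{equation}
with $D_a$ real diagonal and $h_a>0$, satisfies
\[
\kappa(Q)\le C_\mu,\qquad N_\eps(Q)\le C_\mu\,r^2\eps^{-2}\,n^{\alpha_r}\quad\text{for all }0<\eps<1 .
\]
It can be applied in $O(rn^2\log n)$ operations.
\end{theorem}

\begin{proof}
Here constants depend only on $\mu$, and vectors are real. The form \eqref{eq:width} and the cost follow from Remark~\ref{rem:poisson}. For $r=1$ take $D_1=I$ and $h_1=n$. Now let $r\ge2$.

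\emph{The layers.} Let $\rho(x)=\operatorname{dist}(x,n\Gamma)$. For $s\ge1$, the set $\{\rho\le s\}\cap[0,n]^2$ has area at most $Cns$. Put
\[
\Theta=16\,n^{1/(2^r-1)},\qquad h_a=\Theta^{2^a-1}\quad(1\le a<r),\qquad h_r=n .
\]
For $a<r$ let $\phi_a=\frac\pi2\min\{1,(\rho/h_a-1)_+\}$, and let $\phi_r=0$. With $\gamma=1/(2\mu_{\max})$, the diagonal of $D_a$ consists of the nodal values of
\[
d_a=(\mu^{-1}-\gamma)^{1/2}\sin\phi_a\,\cos\phi_{a+1}\quad(a<r),\qquad d_r=\gamma^{1/2}.
\]
Wherever $\phi_{a+1}>0$ we have $\phi_a=\pi/2$. Hence $\sin^2\phi_a\cos^2\phi_{a+1}=\sin^2\phi_a-\sin^2\phi_{a+1}$, and
\begin{equation}\label{eq:partition}
\mu\sum_{a=1}^rd_a^2=1\qquad\text{where }\rho\ge2\Theta .
\end{equation}
Terms with $h_a>2n$ vanish, and we omit them. Each remaining $d_a$ is bounded, oscillates by at most $C/h_a$ on a triangle, and is supported in $\{\rho\le2\Theta h_a^2\}$. Each triangle meets at most three of the supports.

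\emph{The condition number.} The last term of \eqref{eq:Q} and \textbf{FE 2} give $Q\succeq cL_n^{-1}$. Given $f$, put $v_a=(L_n+h_a^{-2}I)^{-1}D_af$. Then $Qf=\sum_ad_av_a$ and
\begin{equation}\label{eq:energy}
\langle Qf,f\rangle=\sum_a\bigl(\|v_a\|_L^2+h_a^{-2}\|v_a\|^2\bigr).
\end{equation}
By \textbf{FE 1} and the bounded overlap, $\|Qf\|_L^2\le C\langle Qf,f\rangle$. Since $\langle Qf,f\rangle\le\|Qf\|_L\|f\|_{-1}$, this yields $Q\preceq CL_n^{-1}$. Thus $\kappa(Q)\le C$.

\emph{A large subspace.} Let $0<\eta\le1/2$, and let $\|\cdot\|_a$ be the Euclidean norm over the nodes with $\rho\le3\Theta h_a^2$. There is a subspace of $V_n$, of codimension at most $Cn\Theta\eta^{-2}$, on which
\begin{equation}\label{eq:poincare}
\|w\|_a\le C\eta h_a\|w\|_L .
\end{equation}
Indeed, if $\eta h_a\le1$, we require $w$ to vanish at these nodes. Otherwise we cut $[0,n]^2$ into rectangles of mesh squares with sides comparable to $\eta h_a$. We require $w$ to have mean zero on each rectangle that contains one of these nodes, and we use \textbf{FE 2}. In both cases the number of conditions is at most $Cn\Theta h_a^2/(\eta h_a)^2$.

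For $v\in V_n$ take $f=A_nv$, so that the vectors $v_a$ depend linearly on $v$. Let $V'$ be the space of those $v$ that vanish at the nodes with $\rho\le2\Theta$, and for which $v$ and $v_a$ lie in the $a$th subspace above for every $a$. Its codimension is at most $Crn\Theta\eta^{-2}$.

\emph{The cluster.} Let $v\in V'$ with $\|v\|_L=1$, and put $w_a=d_a\mu v$. A triangle on which $v$ is not identically zero misses $n\Gamma$, so $\mu$ oscillates on it by at most $C/n\le C/h_a$. Replacing $d_a$ and $\mu$ by constants on each such triangle, we find
\begin{align*}
\bigl|\langle A_nv,d_av_a\rangle-\langle w_a,(L_n+h_a^{-2}I)v_a\rangle\bigr|
&\le\frac C{h_a}\bigl(\|v_a\|_a+\|v\|_a\|v_a\|_L\bigr)+\frac C{h_a^2}\|v\|_a\|v_a\|_a\\
&\le C\eta\|v_a\|_L,
\end{align*}
where the second step uses \eqref{eq:poincare}. The second inner product on the left equals $\langle d_a^2\mu v,A_nv\rangle$. By \eqref{eq:energy} and $Q\preceq CL_n^{-1}$, we have $\sum_a\|v_a\|_L\le C\sqrt r$. Summing over $a$ and using \eqref{eq:partition}, we obtain
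\[
\bigl|\langle QA_nv,A_nv\rangle-\langle A_nv,v\rangle\bigr|\le C\eta\sqrt r\,\langle A_nv,v\rangle\qquad(v\in V').
\]
Take $\eta=c\eps/\sqrt r$. By the min-max theorem, $N_\eps(Q)\le2\operatorname{codim}V'\le Cr^2\eps^{-2}n^{\alpha_r}$.
\end{proof}

\subsection{Consequences}
\begin{corollary}\label{cor:sharp}
Let $\mu$ be piecewise Lipschitz, with an oblique jump of ratio $J$. Fix $0<\eps<(J-1)/(J+1)$ and $K\ge C_\mu$.
\begin{enumerate}[label=(\alph*)]
\item For fixed $r$ and large $n$,
\[
\frac{n^{\alpha_r}}{(K\log n)^{C_0r^3}}-1\ \le\ \min\{N_\eps(Q):Q\in\F_r,\ \kappa(Q)\le K\}\ \le\ C_\mu r^2\eps^{-2}n^{\alpha_r}.
\]
\item The least $r$ for which some $Q\in\F_r$ has $\kappa(Q)\le K$ and $N_\eps(Q)\le n\log n$ is $(1+o(1))\log_2\log n$.
\item If $Q_n\in\F_{r_n}$ and $r_n^3=o(\log n/\log\log n)$, then $\liminf_n\kappa(Q_n)\ge J$. If $\mu_{\max}/\mu_{\min}=J$, this value is attained by $L_n^{-1}$.
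\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) combines the two theorems, with $J'=(1+\eps)/(1-\eps)$.

For (b), the width $r=\lceil\log_2\log n\rceil+1$ gives $n^{\alpha_r}\le en$, so it suffices for large $n$ by Theorem~\ref{thm:upper}. Conversely, Theorem~\ref{thm:lower} forces $\log n\le C\,2^rr^3\log\log n$.

For (c), suppose that $\kappa(Q_n)\le J'<J$ along a subsequence. Theorem~\ref{thm:lower} applies with $N=0$ and gives $(J\log n)^{C_0r_n^3}\ge n$, contrary to the assumption on $r_n$. Finally, $\kappa(L_n^{-1})\le\mu_{\max}/\mu_{\min}$.
\end{proof}

\subsection{The role of the hypotheses}
In the first two examples, $\mu$ is the viscosity of Example~\ref{ex:disc}. Let $V''\subset V_n$ consist of the functions that vanish on all triangles meeting the circle. It has codimension $O(n)$. Write $A_n(\phi)$ for the stiffness matrix with viscosity $\phi$. For $v\in V''$ and real $s$ we have $A_n(\mu^s)v=L_n(\mu^sv)=\mu^sL_nv$.

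\begin{example}[No bound on the condition number]
The matrix $Q=DL_n^{-1}D$ with $D=\operatorname{diag}(\mu^{-1/2})$ lies in $\F_1$, and $QA_nv=v$ on $V''$. It has $O(n)$ outliers, so the factor $\kappa(Q)$ cannot be removed from \eqref{eq:main}.
\end{example}

\begin{example}[Two rounds of transforms]
The reciprocal preconditioner of Dolgov, Khoromskij, Oseledets and Tyrtyshnikov \cite{DKOT} is $Q=L_n^{-1}A_n(\mu^{-1})L_n^{-1}$. It satisfies $\kappa(Q)\le J^2$, and $QA_nv=v$ on $V''$. Thus two Poisson solves in series give a bounded condition number and $O(n)$ outliers. By Theorem~\ref{thm:lower}, no fixed number of scaled solves in parallel can do so.
\end{example}

\begin{example}[An interface parallel to the axes]
Let $\mu=1$ on $(0,\frac12)^2$ and $\mu=J$ elsewhere, and let $n$ be even. Let $Z$ be the Dirichlet Poisson solver on the small square, extended by zero, and put
\[
Q=J^{-1}L_n^{-1}+(1-J^{-1})Z .
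\]
The sine functions of the small square are restrictions of sine functions of the large one, so $Q\in\F_2$. From $J^{-1}L_n^{-1}\preceq Q\preceq L_n^{-1}$ we get $\kappa(Q)\le J^2$. Suppose that $v=v_1+v_2$, with $v_1\in V_n$ supported in the small square and $v_2\in V_n$ vanishing on it. Then $A_nv=L_n(v_1+Jv_2)$ and $ZA_nv=v_1$, so that $QA_nv=v$. Hence there are only $O(n)$ outliers, and Theorem~\ref{thm:lower} fails without the assumption that the jump is oblique.
\end{example}

\section{Conclusions}\label{sec:end}
For piecewise Lipschitz viscosities with an oblique jump, we have found the exact exponent in the number of outliers of well-conditioned positive definite preconditioners of any fixed width. The obstruction comes from the viscosity, and no choice of scalings or multipliers removes it. The results concern eigenvalues and do not assert lower bounds on iteration counts. The following questions remain open.
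\begin{itemize}
\item Can the power of $\log n$ be removed from the lower bound in Corollary~\ref{cor:sharp}(a)?
\item What is the least width for which the condition number in Example~\ref{ex:disc} stays below a fixed $J'<J$? Theorem~\ref{thm:lower} gives a lower bound of order $(\log n/\log\log n)^{1/3}$.
\item What are the exponents in three dimensions, and for nonsymmetric preconditioners with different scalings on the two sides?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{BPX} J.~H. Bramble, J.~E. Pasciak, J.~Xu. Parallel multilevel preconditioners. \emph{Math. Comp.} 55 (1990), 1--22.
\bibitem{BS} S.~C. Brenner, L.~R. Scott. \emph{The Mathematical Theory of Finite Element Methods}. 3rd ed., Springer, 2008.
\bibitem{CG} P.~Concus, G.~H. Golub. Use of fast direct methods for the efficient numerical solution of nonseparable elliptic equations. \emph{SIAM J. Numer. Anal.} 10 (1973), 1103--1120.
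\bibitem{DKOT} S.~Dolgov, B.~N. Khoromskij, I.~Oseledets, E.~Tyrtyshnikov. A reciprocal preconditioner for structured matrices arising from elliptic problems with jumping coefficients. \emph{Linear Algebra Appl.} 436 (2012), 2980--3007.
\bibitem{EW} P.~Escande, P.~Weiss. Approximation of integral operators using product-convolution expansions. \emph{J. Math. Imaging Vision} 58 (2017), 333--348.
\bibitem{FFLS} D.~Fasino, D.~Furch\`i, V.~Loi, S.~Serra-Capizzano. Matrix algebras with orthogonal Cauchy-like transforms and Toeplitz approximation: a negative result. arXiv:2610.16723, 2026.
\bibitem{source} S.~Ferri, C.~Giraudo, V.~Loi, M.~Kuchta, S.~Serra-Capizzano. Spectral analysis of the stiffness matrix sequence in the approximated Stokes equation. arXiv:2510.25252, 2025.
\bibitem{Gallagher} P.~X. Gallagher. The large sieve. \emph{Mathematika} 14 (1967), 14--20.
\bibitem{GMNS} T.~Gergelits, K.-A. Mardal, B.~F. Nielsen, Z.~Strako\v{s}. Laplacian preconditioning of elliptic PDEs: localization of the eigenvalues of the discretized operator. \emph{SIAM J. Numer. Anal.} 57 (2019), 1369--1394.
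\bibitem{Ladecky} M.~Ladeck\'y, I.~Pultarov\'a, F.~Bignonnet, I.~J\"odicke, J.~Zeman, L.~Pastewka. Jacobi-accelerated FFT-based solver for smooth high-contrast data. arXiv:2508.02613, 2025.
\bibitem{NP} M.~K. Ng, J.~Pan. Approximate inverse circulant-plus-diagonal preconditioners for Toeplitz-plus-diagonal matrices. \emph{SIAM J. Sci. Comput.} 32 (2010), 1442--1464.
\bibitem{NSV} D.~Noutsos, S.~Serra-Capizzano, P.~Vassalos. Matrix algebra preconditioners for multilevel Toeplitz systems do not insure optimal convergence rate. \emph{Theoret. Comput. Sci.} 315 (2004), 557--579.
\bibitem{Serra99} S.~Serra. The rate of convergence of Toeplitz based PCG methods for second order nonlinear boundary value problems. \emph{Numer. Math.} 81 (1999), 461--495.
\bibitem{ST99} S.~Serra-Capizzano, E.~Tyrtyshnikov. Any circulant-like preconditioner for multilevel matrices is not superlinear. \emph{SIAM J. Matrix Anal. Appl.} 21 (1999), 431--439.
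\bibitem{ST03} S.~Serra-Capizzano, E.~Tyrtyshnikov. How to prove that a preconditioner cannot be superlinear. \emph{Math. Comp.} 72 (2003), 1305--1316.
\end{thebibliography}

\end{document}
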